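# Beyond Convex Losses: Learning-to-Rank with a Margin under Random Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex listwise losses are valued because they are easy to optimize, generalize at a rate independent of the list length $m$, and appear robust to noisy labels. We ask whether any ranking method can guarantee all three. We assume that some ensemble of $d$ base rankers orders the true labels with margin $\gamma$, and that each training label is independently resampled with probability $\eta\le 1/2$. Our negative results assume that the noise can turn grade 0 into grade 1.

For a small margin that does not depend on $m$, a single distribution defeats every convex loss with every symmetric convex regularizer. On long lists, the least-norm population minimizer has NDCG as close to zero as desired. We then design lambda gradients on adjacent pairs that, for known noise, reach NDCG error $\varepsilon$ in polynomial time from $O\big((1/\varepsilon+\eta m/\varepsilon^2)\gamma^{-2}\log d\big)$ queries. For large $d$, the noise term is optimal up to a constant among learners that select at most $d^{1/4}$ base rankers one at a time, by any criterion. Under the planted clique conjecture, at a fixed noise rate, every polynomial-time learner needs $m^{1-o(1)}$ queries. Exhaustive search, by contrast, has only a logarithmic dependence on $m$.

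## 1 Introduction

A learning-to-rank algorithm fits a scoring function and sorts the documents of each query by score. Because metrics such as NDCG are piecewise constant in the scores, training follows a substitute direction. One tradition takes that direction from a convex loss, as ListNet does [9]. Another writes it down directly, as the "lambdas" of LambdaRank and LambdaMART do [5, 6].

Bruch [4] made a case for the first tradition. His loss, XE-NDCG, is convex and bounds a transform of NDCG. Its Lipschitz constant does not depend on the number $m$ of documents per query. From this he derived a generalization bound free of $m$ and predicted robustness to noise. He supported the prediction with experiments, one of which replaces a random subset of the labels by random grades.

This suggests an attractive goal: an efficient method that tolerates label noise and needs no more queries when lists grow. We study that goal under random replacement of labels, in the favorable case where the model class contains a perfect ranker with a margin. Even here, convex losses fail. A suitable choice of lambdas succeeds, but its sample size grows linearly with $m$. We show that this growth has a computational cause, since unrestricted search avoids it.

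All of our results concern this noise model, and the negative ones assume that the noise can turn grade 0 into grade 1. Our contributions are these:

- We introduce *adjacent lambdas*. With margin $\gamma$ and known noise, they reach NDCG error $\varepsilon$ from $O\big((1/\varepsilon+\eta m/\varepsilon^2)\gamma^{-2}\log d\big)$ queries (Theorem 1). An upper bound on the noise rate suffices, at the cost of logarithmic factors.
- We construct one margin-separable distribution on which the least-norm minimizer of every convex loss, with any symmetric convex regularizer, ranks badly (Theorem 2). For binary relevance, convex methods tolerate the noise if and only if all queries have the same number of relevant documents (Corollary 1).
- We show that debiasing a convex surrogate for NDCG gives gradient variance at least $m^{4/3-o(1)}$ on perfectly ranked queries, for fixed two-sided noise. Adjacent lambdas have variance $O(m)$ there (Theorem 3).
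- We show that exhaustive search depends only logarithmically on $m$ (Theorem 4). In contrast, for large $d$, stagewise learners with at most $d^{1/4}$ rounds need $\Omega(\eta m\gamma^{-2}\varepsilon^{-2}\log d)$ queries (Theorem 5). Under the planted clique conjecture, nearly the same bound holds for all polynomial-time learners, for fixed noise and a range of inverse-polynomial $\gamma$ and $\varepsilon$ (Theorem 6).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the method and compares it with convex losses. Section 5 proves that its sample size is optimal, and Section 6 concludes. Two longer proofs are in the appendix.

## 2 Related Work

Convex ranking losses have mostly been analyzed over unrestricted scoring functions. In that setting NDCG has consistent convex surrogates [18], while average precision and ERR do not [8]. Generalization bounds free of the list length appear in [20, 4]. For noiseless data with a margin, Chaudhuri and Tewari [10] give a perceptron whose cumulative NDCG error does not depend on $m$. The closest work on noisy ranking is that of Haddad [14], who shows that expected DCG and certain non-convex losses preserve the order of scoring functions under class-conditional noise. We use the same affine invariance in Section 4.4. That work does not determine the sample complexity of efficient learning for NDCG.

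In classification, Long and Servedio [16] showed that random noise defeats convex potential boosters. A convex loss tuned to the noise rate nevertheless learns margin halfspaces, as Diakonikolas, Gouleakis and Tzamos [13] point out. They rule out convex surrogates for the harder Massart noise. Theorem 2 is in the spirit of these two negative results. It shows that in ranking, homogeneous noise of known rate already defeats all convex losses, including listwise ones.

Diakonikolas et al. [12] found a gap between efficient and inefficient learning of noisy halfspaces with a Euclidean margin. They prove an upper bound of $\tilde O(\gamma^{-2}\varepsilon^{-2})$ and a statistical query lower bound of roughly $\gamma^{-1/2}\varepsilon^{-2}$. Our hard instance, like theirs, hides a rare class beneath the noise.

Several of our tools are standard. Noise-corrected updates go back to [7, 17], exponentiated gradient to [15], and sparsification of ensembles by sampling to [19]. The variance inequality in Appendix A.1 is of Barankin's type [1]. The reduction in Appendix A.2 uses subsampling as in [2] and cloning ideas from [3].

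## 3 Preliminaries

A query consists of documents $x_1,\dots,x_m\in[-1,1]^d$ and true labels $y\in\{0,\dots,G\}^m$. Here $m,d\ge2$, and $G\ge1$ is a fixed constant. The coordinates of a document are the outputs of $d$ base rankers, such as trees or raw features.

A scoring function $f$ gives document $i$ the score $f_i=f(x_i)$ and the rank $\pi_f(i)$. Ties are broken by position in the input list. With $D_r=1/\log_2(1+r)$,

$$\mathrm{DCG}(\pi,y)=\sum_i (2^{y_i}-1)D_{\pi(i)},\qquad \mathrm{NDCG}(\pi,y)=\frac{\mathrm{DCG}(\pi,y)}{\mathrm{DCG}(\pi_y,y)},$$

where $\pi_y$ sorts by label. We set $\mathrm{NDCG}=1$ if $y=0$, and write $Z_K=D_1+\dots+D_K$. The error $\mathrm{err}(f)=1-\mathbb E\,\mathrm{NDCG}(\pi_f,y)$ is always measured on true labels.

**Margin.** A distribution over queries has margin $\gamma\in(0,1]$ if there is a probability vector $w^*\in\mathbb R^d$ such that, almost surely,

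$$y_i>y_j\ \Longrightarrow\ \langle w^*,x_i-x_j\rangle\ge\gamma .$$

Documents within a query may be dependent. The scores that separate the grades may vary from query to query.

**Noise.** The learner receives $n$ independent queries with noisy labels $\tilde y$. Each label is independently replaced, with probability $\eta\le1/2$, by a draw from a distribution $p$ on the grades. Thus grade $a$ is observed as $b$ with probability $T(b\mid a)=(1-\eta)\mathbb 1[a=b]+\eta p_b$.

**Stagewise learners.** Let $h_j\in[-1,1]^{nm}$ be the column of values of base ranker $j$ on the training documents. A stagewise learner sees the noisy labels and works in rounds. In each round it adaptively chooses any function $\Psi:[-1,1]^{nm}\to\mathbb R$ and any $\tau\ge0$. It is given the pair $(j,h_j)$ that maximizes $\Psi(h_j)+\tau\zeta_j$. The $\zeta_j$ are fresh independent standard Gumbel variables, which also break ties. The learner's output may be any function of the selected coordinates.

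With $\tau=0$, this includes gradient and Newton boosting with any loss or any lambdas, and greedy maximization of a ranking metric. It also includes greedy tree growing, at one round per split. With $\tau=1$, a round samples $j$ with probability proportional to $e^{\Psi(h_j)}$.

## 4 Proposed Method

An imperfect ranking always contains two *adjacent* documents in the wrong order. We therefore examine only adjacent pairs, correct each comparison for noise, and stop once enough apparent inversions have been seen.

For a grade $a$, let $e_a\in\mathbb R^{G+1}$ be its indicator vector, and put

$$u(a)=\frac{e_a-\eta p}{1-\eta},\qquad c(a,b)=\sum_{k<l}u_k(a)\,u_l(b).$$

Then $\mathbb E\,u(\tilde y_i)=e_{y_i}$, so $\mathbb E\,c(\tilde y_i,\tilde y_j)=\mathbb 1[y_i<y_j]$ for $i\ne j$. Let $L=\lfloor2\eta m\rfloor+1$ and $M=L+8\eta m$.

**Definition 1 (adjacent lambdas).** Sort the documents by score and choose a parity at random. Visit, from the top, the pairs of ranks $(r,r+1)$ with $r$ of that parity. For a pair with upper document $i$ and lower document $j$, set

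$$\lambda_j=-\lambda_i=c(\tilde y_i,\tilde y_j).$$

Stop at the end of the list, or after the $L$-th pair with $\tilde y_i<\tilde y_j$. All other entries of $\lambda$ are zero.

Training makes one pass over the queries, with step size $\theta$ and ensemble size $B$. At step $t$:

1. Let $w^t$ be the probability vector with $w^t_k\propto\exp\big(\theta\sum_{s<t}g^s_k\big)$.
2. Let $f^t$ be the average of $B$ base rankers drawn independently from $w^t$.
3. Compute $\lambda$ on query $t$ from the scores of $f^t$, and set $g^t=\sum_i\lambda_ix_i$.

The output is $f^t$ for a uniformly random $t\le n$. This is a stagewise learner with $nB$ rounds. Its running time is polynomial in $n,m,d,B$.

### 4.1 Relationship to NDCG

**Theorem 1.** *Suppose the distribution has margin $\gamma$ and $(\eta,p)$ is known. For $\varepsilon\in(0,1/2]$, set*

$$\theta=\min\Big\{\frac{\gamma}{32M},\frac{\gamma\varepsilon}{19200\,\eta m}\Big\},\qquad B=\Big\lceil\frac{128}{\gamma^2}\ln\frac{96\,mM}{\gamma\varepsilon}\Big\rceil .$$

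*If*

$$n\ \ge\ \frac{24\ln d}{\theta\gamma\varepsilon}=O\Big(\Big(\frac1\varepsilon+\frac{\eta m}{\varepsilon^2}\Big)\frac{\ln d}{\gamma^2}\Big),$$

*then the output has $\mathrm{NDCG}<1$ on a fresh query with probability at most $\varepsilon$. In particular, its expected error is at most $\varepsilon$.*

The proof rests on four properties of the lambdas. Fix a query and its scores. Call a pair with $i$ above $j$ an *inversion* if $y_i<y_j$, and let $A$ be the number of visited inversions.

**Claim 1.** *For every $h\in[-1,1]^m$, with expectations over the noise and the parity:*

1. $|\langle\lambda,h\rangle|\le2M$.
2. $\mathbb E\langle\lambda,h\rangle=\mathbb E\sum(h_j-h_i)$, *where the sum is over visited inversions.*
3. $\mathbb E\langle\lambda,h\rangle^2\le8M\,\mathbb EA+800\,\eta m$.
4. *If $\mathrm{NDCG}<1$, then $\mathbb EA\ge1/4$.*

*Proof.* We have $\|u(a)-e_a\|_1\le4\eta$ and $\|u(a)\|_1\le3$. By bilinearity,

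$$|c(a,b)-\mathbb 1[a'<b']|\le3\|u(a)-e_{a'}\|_1+\|u(b)-e_{b'}\|_1. \tag{1}$$

For $(a',b')=(a,b)$ the right side is at most $16\eta$. At most $m/2$ pairs are visited, so their values of $|c|$ sum to at most $L+8\eta m=M$. This proves part 1.

The distance $\|u(\tilde y_i)-e_{y_i}\|_1$ is at most $4\eta$ if the label is unchanged, and at most $4$ otherwise. Its second moment is thus at most $24\eta$. By (1), the centered variable $\xi_{ij}=c(\tilde y_i,\tilde y_j)-\mathbb 1[y_i<y_j]$ has variance at most $384\eta$.

Write $X=\langle\lambda,h\rangle=S+N$, where $S$ is the sum in part 2 and $N=\sum_{\text{visited}}\xi_{ij}(h_j-h_i)$. Given the parity, the pairs are disjoint, and whether a pair is visited depends only on earlier pairs. So $N$ is a sum of martingale differences, with $\mathbb EN=0$ and $\mathbb EN^2\le768\eta m$. This proves part 2. Since $|S|\le2A$,

$$X^2=XS+XN\le4MA+\tfrac12X^2+\tfrac12N^2,$$

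which proves part 3.

If $\mathrm{NDCG}<1$, consider the topmost adjacent inversion. Its parity is chosen with probability $1/2$. Every earlier pair with $\tilde y_i<\tilde y_j$ contains a changed label. By Markov's inequality, fewer than $L$ labels change with probability at least $1/2$, and then the inversion is visited. ∎

*Proof of Theorem 1.* Let $\delta=\gamma\varepsilon/(48M)$. By Hoeffding's inequality, except with probability $2me^{-B\gamma^2/128}\le\delta$, every document of query $t$ satisfies $|f^t(x_i)-\langle w^t,x_i\rangle|\le\gamma/8$. In that case $\langle w^t,x_j-x_i\rangle\le\gamma/4$ whenever $i$ is ranked above $j$. Parts 1 and 2 of Claim 1, together with the margin, give

$$\mathbb E\langle w^t,g^t\rangle\le\tfrac\gamma4\,\mathbb EA_t+2M\delta,\qquad \mathbb E\langle w^*,g^t\rangle\ge\gamma\,\mathbb EA_t .$$

Let $V_t=\mathrm{KL}(w^*\|w^t)$, so that $V_1\le\ln d$ and $V_t\ge0$. Since $\theta|g^t_k|\le1$ and $e^z\le1+z+z^2$ on $[-1,1]$,

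$$V_{t+1}-V_t=-\theta\langle w^*,g^t\rangle+\ln\sum_kw^t_ke^{\theta g^t_k}\le\theta\langle w^t-w^*,g^t\rangle+\theta^2\sum_kw_k^t(g_k^t)^2 .$$

Part 3 and $8M\theta\le\gamma/4$ now give

$$\mathbb E[V_{t+1}-V_t]\le-\tfrac{\theta\gamma}2\,\mathbb EA_t+2\theta M\delta+800\,\theta^2\eta m .$$

Sum over $t$ and apply part 4:

$$\frac1n\sum_t\Pr[f^t\text{ has }\mathrm{NDCG}<1\text{ on query }t]\le\frac{8\ln d}{\theta\gamma n}+\frac{16M\delta}\gamma+\frac{6400\,\theta\eta m}\gamma .$$

Each term is at most $\varepsilon/3$. Query $t$ is independent of $f^t$, so the theorem follows. ∎

### 4.2 Comparison with Convex Losses

A *convex method* is a pair $(\ell,\Omega)$. For each $\tilde y$, the loss $\ell(\tilde y,\cdot):\mathbb R^m\to\mathbb R$ is convex. The regularizer $\Omega:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper, closed and convex. It is also *symmetric*, meaning invariant under permutations and sign changes of the coordinates. The method minimizes the population risk

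$$J(w)=\mathbb E\,\ell\big(\tilde y,(\langle w,x_i\rangle)_{i\le m}\big)+\Omega(w).$$

This covers ListNet, XE-NDCG, RankNet and RankSVM, with no regularizer or with any $\ell_q$ penalty or constraint, $q\ge1$. Both $\ell$ and $\Omega$ may be chosen with full knowledge of the noise and the data distribution.

**Theorem 2.** *Let $\eta p_1>0$, $1\le K<K'<m$ and $\alpha\in(0,1)$. There is a distribution with $d=3$, binary true labels, $K$ or $K'$ relevant documents per query, and margin $\alpha(\eta p_1)^{K'-K}/768$, with the following property. For every convex method whose risk attains its minimum, the minimizer of least Euclidean norm satisfies*

$$\Pr[\mathrm{NDCG}<1]\ge\frac{1-\alpha}4,\qquad \mathbb E\,\mathrm{NDCG}\le\alpha+\frac{Z_K+(K'-K)Z_s/s}{Z_{K'}},$$

*where $s=\lfloor(m-K')/2\rfloor+1$.*

The margin does not depend on $m$, and $Z_s/s\to0$ as $m\to\infty$. With one or two relevant documents per query, mean NDCG on long lists is therefore at most $0.62+\alpha$. With $K=1$, large $K'$ and small $\alpha$, it is as close to zero as desired.

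The reason is that noise makes the expected losses of different label vectors share their curvature. Queries that are already easy then penalize large scores, and the other queries see a nearly linear loss.

*Proof.* Put $\rho=(\eta p_1)^{K'-K}$ and $\kappa=\alpha\rho/16$. Let $\mathbf a,\mathbf b\in\{0,1\}^m$ indicate disjoint sets of $K$ *anchors* and $K'-K$ *block* documents. Let $\boldsymbol\sigma$ be zero on both sets and $\pm1$ elsewhere, with signs as balanced as possible. Set $\mathcal Z=\{\pm\mathbf b,\pm\boldsymbol\sigma\}$. We specify a query by its three feature columns.

- With probability $1-\alpha$, the labels are $\mathbf a+\mathbf b$ and the columns are $\big(\kappa\mathbf b/16,\ \kappa(\mathbf b\pm2\boldsymbol\sigma),\ \mathbf a\big)$, with a fair random sign.
- With probability $\alpha$, the labels are $\mathbf a$ and the columns are $(z,0,\mathbf a)$ or $(0,z,\mathbf a)$ for $z\in\mathcal Z$. The eight choices are equally likely.

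The documents are then shuffled uniformly. The vector $w^*=(1/3,0,2/3)$ has margin $\kappa/48$, as stated.

Let $w$ be the least-norm minimizer. We show that $|w_1|\le4|w_2|$. For $v\in\mathbb R^m$, let $F_1(v)$ and $F_0(v)$ be the expected loss of the scores $w_3\mathbf a+v$ under the true labels $\mathbf a+\mathbf b$ and $\mathbf a$, respectively. The expectation is over the noise and the shuffle. Every $\tilde y$ is at least $\rho$ times as likely under $\mathbf a$ as under $\mathbf a+\mathbf b$. Hence $F_0-\rho F_1$ is convex.

Take a subgradient $g$ of $F_1$ at $0$, and define

$$Q(v)=F_1(v)-F_1(0)-\langle g,v\rangle,\qquad H(r)=\sum_{z\in\mathcal Z}\big(F_0(rz)-F_0(0)\big).$$

Both functions are convex, nonnegative and zero at the origin, and $H$ is even. Since $\mathcal Z=-\mathcal Z$, convexity of $F_0-\rho F_1$ gives

$$H(r)\ge\rho\sum_{z\in\mathcal Z}Q(rz). \tag{2}$$

For fixed $w_3$, the risk equals a constant plus

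$$(1-\alpha)\Big[\kappa\langle g,\mathbf b\rangle\Big(\frac{w_1}{16}+w_2\Big)+\mathbb E_\pm\,Q\Big(\frac{\kappa w_1}{16}\mathbf b+\kappa w_2(\mathbf b\pm2\boldsymbol\sigma)\Big)\Big]+\frac\alpha8\big(H(w_1)+H(w_2)\big)+\Omega(w).$$

Suppose $r=|w_1|>4|w_2|$. Let $w'=(0,w_2',w_3)$, where $|w_2'|=r/2$ and $\langle g,\mathbf b\rangle w_2'\le0$. Compare the four terms at $w'$ and at $w$.

- The linear term does not increase, because $|w_1/16+w_2|\le r/2$.
- The $Q$ term is nonnegative at $w$. At $w'$ its argument is $\frac\kappa2(\pm r\mathbf b)+\kappa(\pm r\boldsymbol\sigma)$. By convexity and (2), its value is at most $\kappa H(r)/\rho=\alpha H(r)/16$.
- The $H$ term falls by at least $\frac\alpha8\big(H(r)-H(r/2)\big)\ge\alpha H(r)/16$.
- By convexity and symmetry, $\Omega(w')\le\Omega(0,r,w_3)=\Omega(w_1,0,w_3)\le\Omega(w)$.

So $w'$ is a minimizer of smaller norm, a contradiction.

On a query of the first kind, each block document thus has score at most $\frac54\kappa|w_2|$. At least $s-1$ irrelevant documents have score $2\kappa|w_2|$. Because of the shuffle, the rank of a block document stochastically dominates the uniform distribution on $\{1,\dots,s\}$. Its expected discount is at most $Z_s/s$, and the anchors contribute at most $Z_K$. This proves the second inequality.

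With probability at least $1/2$ over the sign, some irrelevant document has score $2\kappa|w_2|$. It then precedes a given block document with probability at least $1/2$. This proves the first inequality. ∎

The construction needs two different numbers of relevant documents, and this is the exact obstruction. Let $\mathcal K\subseteq\{1,\dots,m-1\}$ be nonempty. Consider the distributions with binary true labels whose number of relevant documents always lies in $\mathcal K$. Say that *convex methods tolerate the noise on $\mathcal K$* if, for all $d,\gamma,\varepsilon$, there is a convex method such that, on every such distribution with margin $\gamma$, minimizers exist and all have error at most $\varepsilon$.

**Corollary 1.** *If $\eta p_1>0$, convex methods tolerate the noise on $\mathcal K$ if and only if $|\mathcal K|=1$.*

*Proof.* For fixed $m$, NDCG takes finitely many values. So for $|\mathcal K|\ge2$, Theorem 2 bounds the error away from zero, uniformly over methods.

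For $\mathcal K=\{K\}$, let $\bar p$ be the mean of $p$, and use

$$\ell(\tilde y,f)=\ln\sum_{|S|=K}\exp\Big(\sum_{i\in S}f_i\Big)-\sum_i\frac{\tilde y_i-\eta\bar p}{1-\eta}\,f_i$$

on the $\ell_1$ ball of radius $r=\gamma^{-1}\ln(4m^2/\varepsilon)$. Given the true labels, the expectation of this loss is the negative log-probability of the relevant set under the softmax over $K$-subsets. It is nonnegative, and it is at least $\ln2$ if $\mathrm{NDCG}<1$. At $rw^*$ it is at most $\ln\sum_{j\ge0}(m^2e^{-r\gamma})^j\le\varepsilon\ln2$. So every minimizer has error at most $\varepsilon$. ∎

For $K=1$, this loss is a debiased softmax cross entropy. Without noise, the same argument works for all label vectors with the convex loss $\ln\big(1+\sum_{y_i>y_j}e^{f_j-f_i}\big)$. The failure in Theorem 2 is therefore caused by the noise.

### 4.3 Comparison with Debiased Losses

The usual remedy for label noise is an unbiased estimate of a clean convex loss [17]. Such an estimate need not be convex, so it escapes Theorem 2. We show that it has polynomially more variance than adjacent lambdas.

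For $y\in\{0,1\}^m\setminus\{0\}$, let $C_y=\{f\in\mathbb R^m: f_i\ge f_j+1\text{ whenever }y_i>y_j\}$. A *convex surrogate* is a family of finite convex functions $\Phi(y,\cdot)$ with $\Phi\ge1-\mathrm{NDCG}$ everywhere and $\Phi(y,\cdot)\le1/25$ on $C_y$. The pairwise hinge loss is an example. A loss $\ell$ *debiases* $\Phi$ if $\mathbb E[\ell(\tilde y,f)\mid y]=\Phi(y,f)$. Its gradient variance on perfectly ranked queries is

$$V=\sup_{y}\ \sup_{f\ne f'\in C_y}\frac{\mathrm{Var}\big[\ell(\tilde y,f)-\ell(\tilde y,f')\mid y\big]}{\|f-f'\|_\infty^2}.$$

**Theorem 3.** *Fix $\eta>0$, a distribution $p$ with $p_0,p_1>0$, and $\delta>0$. For all sufficiently large $m$, every loss that debiases a convex surrogate has $V\ge m^{4/3-\delta}$.*

The proof is in Appendix A.1. By Claim 1, adjacent lambdas have variance at most $800\eta m$ on perfectly ranked queries, and a signal of constant size on all others. Theorem 3 concerns the variance that enters stochastic gradient guarantees. It is not itself a lower bound on sample size.

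### 4.4 Selecting a Model from Noisy Labels

The normalizer of NDCG depends on labels we cannot see, and its squared discounts have a divergent sum. Unnormalized reciprocal ranks avoid both problems. Define

$$R(\pi,y)=\sum_i\frac{y_i}{\pi_y(i)}-\sum_i\frac{y_i}{\pi(i)} .$$

This quantity is zero for a perfect ranking and never exceeds $G(1+\ln m)$.

**Claim 2.** $1-\mathrm{NDCG}(\pi,y)\le R(\pi,y)$.

*Proof.* First let $y$ be binary with $K\ge1$ relevant documents. Match the ranks $r\le K$ that hold irrelevant documents with the ranks $s>K$ that hold relevant ones. Since $Z_K\ge rD_r$, and $rD_r$ increases with $r$,

$$\frac{D_r-D_s}{Z_K}\le\frac1r\Big(1-\frac{D_s}{D_r}\Big)\le\frac1r-\frac1s .$$

Summing over the matching proves the binary case.

In general, $y_i=\sum_{l\ge1}\mathbb 1[y_i\ge l]$ and $2^{y_i}-1=\sum_{l\ge1}2^{l-1}\mathbb 1[y_i\ge l]$, and $\pi_y$ is ideal for each binary layer. So $1-\mathrm{NDCG}$ is a weighted average of its values on the layers, while $R$ is the sum of its values on the layers. ∎

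Let $U(f)$ be the sum of $\sum_i\tilde y_i/\pi_f(i)$ over $n$ training queries. Let $R_n(f)$ be the sum of $R(\pi_f,y)$ over the same queries.

**Proposition 1.** *If $\hat f$ maximizes $U$ over a fixed finite class $\mathcal F$ with $|\mathcal F|\ge2$, then*

$$\mathbb E\,\mathrm{err}(\hat f)\le2\min_{f\in\mathcal F}\mathbb E\,R(\pi_f,y)+O\Big(\sqrt{\frac{\eta\ln|\mathcal F|}n}+\frac{\ln|\mathcal F|}n\Big).$$

*Proof.* Condition on the clean sample. Then $U(f)=\text{const}-(1-\eta)R_n(f)+N(f)$, where $N(f)$ is a sum of independent centered terms bounded by $G$. Its variance is at most $n\eta G^2\sum_rr^{-2}\le2n\eta G^2$. Bernstein's inequality gives

$$\mathbb E\max_f|N(f)|=O\big(\sqrt{n\eta\ln|\mathcal F|}+\ln|\mathcal F|\big).$$

Also, $R_n(\hat f)\le\min_fR_n(f)+4\max_f|N(f)|$.

Let $X_n(f)$ be the sum of $1-\mathrm{NDCG}$ over the sample, so $X_n\le R_n$ by Claim 2. Because $e^{-z}\le1-z/2$ on $[0,1]$, every $f$ satisfies $\mathbb E\exp\big(n\,\mathrm{err}(f)/2-X_n(f)\big)\le1$. Summing over $f$ and applying Jensen's inequality gives $\mathbb E[n\,\mathrm{err}(\hat f)/2-X_n(\hat f)]\le\ln|\mathcal F|$. Combining the three bounds proves the proposition. ∎

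**Theorem 4.** *With margin $\gamma$, unknown noise and $\varepsilon\le1/2$, exhaustive search attains expected error $\varepsilon$ from*

$$O\Big(\Big(\frac1\varepsilon+\frac\eta{\varepsilon^2}\Big)\frac{\ln d\,\ln(m/\varepsilon)}{\gamma^2}\Big)$$

*queries.*

*Proof.* Let $\mathcal F$ consist of all averages of $B=\lceil8\gamma^{-2}\ln(8Gm^2/\varepsilon)\rceil$ base rankers, so $\ln|\mathcal F|\le B\ln d$. By Hoeffding's inequality, an average sampled from $w^*$ ranks a query imperfectly with probability at most $2me^{-B\gamma^2/8}\le\varepsilon/(4Gm)$. So some $f\in\mathcal F$ has $\mathbb ER\le\varepsilon/4$. Apply Proposition 1. ∎

**Corollary 2.** *Suppose the margin is $\gamma$ and only an upper bound $\bar\eta\le1/2$ on $\eta$ is known. Expected error $\varepsilon$ is attainable in polynomial time, with the sample size of Theorem 1 at $\bar\eta$ increased by logarithmic factors.*

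*Proof.* Let $\varepsilon'=\varepsilon/(8G(1+\ln m))$, and take $n$ from Theorem 1 for $\bar\eta$ and $\varepsilon'$. The noise is determined by the vector $\eta p$. Train once for each nonnegative vector of sum at most $\bar\eta$ on a grid of spacing $\varepsilon'/((G+1)nm)$. For fixed $G$, there are polynomially many such vectors.

Round $\eta p$ down to the grid. The true and rounded noise can be coupled so that all $nm$ labels agree except with probability $\varepsilon'$. The corresponding candidate is thus imperfect with probability at most $2\varepsilon'$, and has $\mathbb ER\le\varepsilon/4$. Select among the candidates on fresh queries by Proposition 1. ∎

## 5 Lower Bounds

The noise term in Theorem 1 exceeds that in Theorem 4 by nearly a factor of $m$. We now show that efficient learners must pay this factor. Throughout, $m\ge9$, $\gamma\le1/2$, $\varepsilon\le1/2000$ and $\eta p_1>0$.

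### 5.1 The Hard Distribution

Put $\mu=1000\varepsilon$ and $q=\mu/(m-1)$. For $S\subseteq\{1,\dots,d\}$, define a distribution $P_S$ as follows. Document 1 has grade 1 and all coordinates equal to 1. The other documents, called *ordinary*, are independent. Each has grade 1 with probability $q$ and grade 0 otherwise. Given its grade, its coordinates are independent signs. A coordinate has mean $2\gamma$ if it lies in $S$ and the document is relevant, and mean zero otherwise.

We need three facts about $P_S$.

First, let $w^*$ be uniform on $S$. Except with probability $\iota=me^{-|S|\gamma^2/8}$, all relevant documents score at least $3\gamma/2$ and all others at most $\gamma/2$. Conditioning on this event gives a distribution with margin $\gamma$ that is within total variation $\iota$ of $P_S$.

Second, let $\mathrm{hit}(f)$ be the probability that the highest-ranked ordinary document is relevant. With probability at least $\mu(1-\mu)\ge\mu/2$, exactly one ordinary document is relevant. If it is not the highest-ranked ordinary document, then $\mathrm{NDCG}\le1.5/Z_2<0.92$. Therefore

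$$\mathrm{err}(f)\ge0.08\,\big(\mu/2-\mathrm{hit}(f)\big). \tag{3}$$

In particular, if $f$ ignores the coordinates in $S$, then $\mathrm{hit}(f)=q\le\mu/8$ and $\mathrm{err}(f)\ge30\varepsilon$.

Third, let $q_b$ be the probability that an ordinary document is relevant, given its noisy label $b$. Since $\Pr[\tilde y_i=b]\ge\eta p_b$, Bayes' rule gives

$$q_b\le\bar q:=\frac q{\eta p_1},\qquad \mathbb E\,q_{\tilde y_i}=q,\qquad \mathbb E\,q_{\tilde y_i}^2\le q\bar q. \tag{4}$$

### 5.2 Stagewise Learners

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge(m/(\gamma\varepsilon))^{C_0}$. If a stagewise learner with at most $d^{1/4}$ rounds has expected error at most $\varepsilon$ on every distribution with margin $\gamma$, then*

$$n\ge c_0\,p_1\,\frac{\eta m\ln d}{\gamma^2\varepsilon^2}.$$

For large $C_0$, the learner of Theorem 1 uses fewer than $d^{1/4}$ rounds. So for fixed $p$ and $\eta m\ge\varepsilon$, the sample complexity of these learners is $\Theta(\eta m\gamma^{-2}\varepsilon^{-2}\ln d)$. No other loss, lambda rule or splitting criterion improves on it by more than a constant.

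*Proof.* Suppose $n$ is smaller. Draw $S$ uniformly among the sets of size $k=\lfloor d^{1/8}\rfloor$. For large $C_0$ we have $(n+1)\iota\le\varepsilon$, so the learner has expected error at most $2\varepsilon$ on $P_S$.

For a set $I$ of indices, let $\mathrm{run}(I)$ be the execution in which every maximization is restricted to $I$. All executions share the data, the learner's coins and the Gumbel variables. Suppose $j$ is the first member of $S$ that the actual execution selects. Then $\mathrm{run}(S^c\cup\{j\})$ agrees with the actual execution up to that round, and also selects $j$. Hence

$$\Pr[\text{some member of }S\text{ is selected}]\le k\Pr[\mathrm{run}(I)\text{ selects }j],$$

where $j$ is uniform in $S$ and $I=S^c\cup\{j\}$. Given $I$, the index $j$ is uniform in $I$.

Condition on the noisy labels. On ordinary documents, the columns outside $S$ consist of independent fair signs. Column $j$ is independent of them, and has independent entries with means $2\gamma q_{\tilde y_i}$.

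If column $j$ also consisted of fair signs, then $j$ would be independent of $\mathrm{run}(I)$ given $I$. It would be selected with probability at most $d^{1/4}/(d-k+1)\le2d^{-3/4}$. By (4), the likelihood ratio of the true experiment to this modified one has second moment

$$\big(1+4\gamma^2\,\mathbb Eq_{\tilde y_i}^2\big)^{n(m-1)}\le\exp\Big(\frac{4\gamma^2\mu^2n}{(m-1)\eta p_1}\Big)\le d^{1/4},$$

provided $c_0$ is small. By the Cauchy–Schwarz inequality, $\Pr[\mathrm{run}(I)\text{ selects }j]\le\sqrt2\,d^{-1/4}$.

So with probability at least $1-\sqrt2\,d^{-1/8}\ge1/2$, the output ignores $S$. By (3), its expected error is at least $15\varepsilon$, a contradiction. ∎

### 5.3 Polynomial-Time Learners

A general algorithm can read every column, so we need a complexity assumption.

**Planted clique conjecture** (see [2, 3]). Let $N\to\infty$ along any sequence, with $K\le N^{1/2-\beta}$ for a fixed $\beta>0$. No randomized polynomial-time test distinguishes $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $K$ random vertices, with error probabilities summing to at most $1/2$.

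**Theorem 6.** *Assume the planted clique conjecture. Fix $(\eta,p)$ with $\eta p_1>0$, and rationals $\delta>0$ and $a,b\ge0$ with $2a<1+b$. Let $\gamma=m^{-a}/2$ and $\varepsilon=m^{-b}/2000$. There is $d=m^{O(1)}$ such that no polynomial-time learner attains, for all large $m$, expected error $\varepsilon$ on every distribution with margin $\gamma$ from*

$$n\le\frac{m^{1-\delta}}{\gamma^2\varepsilon^2}$$

*queries. The learner may output any scoring function that can be evaluated in polynomial time.*

The proof is in Appendix A.2. For constant $\gamma$ and $\varepsilon$ and this value of $d$, Theorem 4 uses $O(\log^2m)$ queries. Without noise, Theorem 1 uses $O(\log m)$ queries and polynomial time. Asking for noise tolerance and polynomial time together raises the requirement to $m^{1-o(1)}$.

## 6 Conclusion

On margin-separable data with random label noise, convex losses can fail with unlimited data once the number of relevant documents varies. Debiased convex surrogates have superlinear gradient variance. Adjacent lambdas avoid both problems, and their sample size is optimal among stagewise learners in the regime of Theorem 5. Under the planted clique conjecture, a method can have any two of efficiency, noise tolerance and polylogarithmic dependence on list length, but not all three.

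These are worst-case results, and they do not contradict the experiments in [4]. Theorem 2 concerns regularized minimizers over a given set of base rankers, so it covers neither early stopping nor LambdaMART. We have not evaluated adjacent lambdas empirically. The exact exponent in Theorem 3 remains open, and our analysis does not extend to clicks that merge several grades into one bit.

## A Appendix

### A.1 Proof of Theorem 3

Assume $\delta<1$ and $V\le m^2$. Implicit constants depend on $\eta,p,\delta$. Average $\ell$ and $\Phi$ over simultaneous permutations of labels and scores. This does not increase $V$. It preserves convexity, nonnegativity and the upper bound on $C_y$. It also preserves the NDCG bound wherever no two documents with different labels are tied. So we may assume that $\Phi$ is symmetric.

**Slopes.** For sets of documents $R\ne\emptyset$ and $S$, let

$$\phi(R,S)=\lim_{t\to\infty}\frac{\Phi(\mathbf 1_R,f+t\mathbf 1_S)-\Phi(\mathbf 1_R,f)}t\ \ge0 .$$

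By convexity, this limit does not depend on $f$. It is at least $\sum_{i\in S}g_i$ for any subgradient $g$ of $\Phi(\mathbf 1_R,\cdot)$, taken at any point.

Boundedness on $C_{\mathbf 1_R}$ has two consequences. First, $\phi(R,S)=0$ whenever $R\subseteq S$ or $S\subseteq R$. Second, every subgradient is nonpositive on $R$, is nonnegative off $R$, and has entries summing to zero.

**A variance inequality.** Let $1/\nu$ be the larger of the two $\chi^2$ divergences between $T(\cdot\mid0)$ and $T(\cdot\mid1)$. It is finite because $\eta p_0,\eta p_1>0$. Under the true labels $y=\mathbf 1_R$, the variables

$$\prod_{i\in U}\Big(\frac{T(\tilde y_i\mid1-y_i)}{T(\tilde y_i\mid y_i)}-1\Big),\qquad U\ne\emptyset,$$

are centered and orthogonal, with squared norms at most $\nu^{-|U|}$.

Suppose $1\in R$, and that $R\subseteq S$ or $S\subseteq R$. Then $\big(\ell(\tilde y,y+t\mathbf 1_S)-\ell(\tilde y,y)\big)/t$ has variance at most $V$. Apply Bessel's inequality and let $t\to\infty$. The slopes involved are finite, and

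$$\sum_{\emptyset\ne U\subseteq\{2,\dots,m\}}\nu^{|U|}\Big(\sum_{W\subseteq U}(-1)^{|U\setminus W|}\phi(R\triangle W,S)\Big)^2\le V. \tag{5}$$

Let $k=\lfloor m^{1/2-\delta/3}\rfloor$. For $S\ni1$ with $|S^c|\ge m/3$, let $\psi_S(b)=\phi(\{1\}\cup U,S)$, where $U\subseteq S^c$ is any set of size $b$. Then $\psi_S(0)=0$. By (5), the forward differences satisfy $\binom{|S^c|}j\nu^j(\Delta^j\psi_S(0))^2\le V$.

Consider Newton's formula $\psi_S(b)=\sum_{j\ge1}\binom bj\Delta^j\psi_S(0)$ for $b\le k$. Since $\binom{|S^c|}j\ge(m/3j)^j$ and $j!\ge j^{j/2}$, its $j$-th term has absolute value at most $\sqrt V\omega^j$, where $\omega=k/\sqrt{\nu m/3}=O(m^{-\delta/3})$. So for large $m$,

$$\psi_S(b)\le\sqrt V\qquad(0\le b\le k). \tag{6}$$

Moreover, truncating the formula at degree $\lceil3/\delta\rceil$ gives a polynomial within $o(1)$ of $\psi_S$ on $\{0,\dots,k\}$.

**A large subgradient.** Take $S=\{1,2\}$ and $y=\mathbf 1_{\{1,3\}}$. The surrogate is at most $0.04$ at the scores $y$. It is at least $1-1.5/Z_2>0.08$ at $y+2\mathbf 1_S$. So $\psi_S(1)\ge0.02$, and the truncated polynomial $P$ has $P(0)=0$ and $P(1)\ge0.02$.

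Interpolate $P$ at $\lceil3/\delta\rceil+1$ integers in $[k/2,k]$ that are $\Omega(k)$ apart. Each Lagrange basis polynomial has derivative $O(1/k)$ on $[0,1]$. Hence $|P(b)|=\Omega(k)$ at some node $b$, and so $\psi_S(b)=\Omega(k)$.

Fix $U\subseteq S^c$ of this size $b$, and let $R=\{1\}\cup U$. Call the documents outside $S\cup U$ the *bulk*. For large $t$, a subgradient $g$ of $\Phi(\mathbf 1_R,\cdot)$ at $\mathbf 1_R+t\mathbf 1_S$ has

$$a:=g_1+g_2=\Omega(k).$$

By symmetry, we can choose $g$ equal to a constant $-x$ on $U$ and constant on the bulk. Let $\Lambda\ge0$ be its sum over the bulk. Since the entries of $g$ sum to zero, $bx=a+\Lambda$.

**Conclusion.** Let $S'$ be $S$ together with half of the bulk, rounded up. By (6),

$$\sqrt V\ge\psi_{S'}(b)\ge a+\Lambda/2\ge bx/2 .$$

Choose $W\subseteq U$ of size $\lfloor a/(2x)\rfloor\le b/2$, and put $S''=S\cup W$. Then $\phi(R,S'')\ge a-x|W|\ge a/2$.

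The set $R'=R\cup\{2\}$ contains $S''$, so $\phi(R',S'')=0$. By symmetry, $\phi(R'\setminus\{i\},S'')\ge a/2$ for every $i\in W\cup\{2\}$. The singleton terms of (5) at $R'$ give

$$V\ge\nu(|W|+1)\frac{a^2}4\ge\frac{\nu a^3}{8x}\ge\frac{\nu a^3b}{16\sqrt V}.$$

Thus $V=\Omega(k^{8/3})$, which exceeds $m^{4/3-\delta}$ for large $m$. ∎

### A.2 Proof of Theorem 6

Suppose such a learner exists. Decreasing $\delta$ only strengthens the theorem, so assume $\delta<\min\{1,1+b-2a\}$. Note that $\bar q=\Theta(m^{-1-b})$, and set

$$K=\lceil m^{1+b-\delta/2}\rceil,\qquad d=\lfloor K/(4\bar q)\rfloor,\qquad N=2d .$$

Then $K/\sqrt N=\Theta(m^{-\delta/4})$, so the conjecture applies.

Split the vertices of the input graph into two fixed halves, and form the $d\times d$ sign matrix of edges between them. In the planted case, let $K_1$ be the number of clique rows and $S$ the set of clique columns. With probability $1-o(1)$, both $K_1$ and $|S|$ lie in $[K/3,2K/3]$. Condition on such a clique. Then $\kappa:=K_1/d\ge\bar q$ and $\iota=\exp(-m^{\Omega(1)})$.

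**Cloning rows.** Let $r=\max\{1,\lfloor1/(800\gamma^2\ln N)\rfloor\}$. On $\{\pm1\}^r$, let $\mathsf U$ be the uniform law, and let $\mathsf P$ have independent entries of mean $2\gamma$. If $r=1$, put $\mathsf P'=\mathsf P$. Otherwise, let $\mathsf P'$ be $\mathsf P$ conditioned on $2\gamma\sum_iz_i\le0.4$.

In the second case, Hoeffding's inequality shows that the condition fails with probability at most $N^{-4}$. Where it holds, $\mathsf P/\mathsf U\le e^{0.4}<3/2$. So in both cases $\mathsf P'\le2\mathsf U$, and $2\mathsf U-\mathsf P'$ is a probability distribution.

Replace each entry $+1$ of the matrix by a column of $r$ signs drawn from $\mathsf P'$. Replace each entry $-1$ by a column drawn from $2\mathsf U-\mathsf P'$. These laws depend only on $\sum_iz_i$, so they can be sampled in polynomial time with negligible error. A fair sign becomes exactly $\mathsf U$.

We obtain $dr$ independent rows. Without a clique, all of them are uniform. With a clique, up to total variation $N^{-2}$, a fraction $\kappa$ of them are distributed as relevant ordinary documents of $P_S$, and the rest as irrelevant ones.

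**Forming queries.** Suppose for now that $K_1$ is known. Shuffle the rows, and let $n'=\lceil\mu^{-2}\ln^2N\rceil$. We build $n+n'$ queries, generating document 1 and its noisy label directly. For each ordinary document, draw $\tilde y_i$ from its marginal law. With probability $q_{\tilde y_i}/\kappa\le1$, use the next unused row as its features. Otherwise, or if no row remains, use fresh fair signs.

The expected number of rows requested is $(n+n')\mu d/K_1$. We have

$$n\mu=O\Big(\frac{m^{1+b-\delta}}{\gamma^2}\Big),\qquad Kr=\Omega\Big(\frac{m^{1+b-\delta/2}}{\gamma^2\ln N}\Big),\qquad n'\mu=o(K).$$

So this expectation is $o(dr)$. By Markov's inequality, there is $s=o(dr)$ such that at most $s$ rows are requested, with probability $1-o(1)$.

Diaconis and Freedman [11] show that $s$ draws without replacement from a two-color urn of $dr$ balls are within total variation $4s/(dr)$ of $s$ draws with replacement. Thus, up to total variation $o(1)$, the requested rows are independently relevant with probability $\kappa$. Each ordinary document is then relevant with probability $q_{\tilde y_i}$ given its noisy label. In the planted case, the sample is therefore within $o(1)$ of $n+n'$ independent noisy queries from $P_S$.

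**The test.** Train on the first $n$ queries to obtain $f$. On the other $n'$ queries, compute the fraction whose highest-ranked ordinary document has noisy label 1. Accept if this fraction exceeds $\eta p_1+(1-\eta)\,3\mu/16$.

In the planted case, Markov's inequality shows that $f$ has error at most $20\varepsilon$ on $P_S$ with probability at least $0.9-o(1)$. Then $\mathrm{hit}(f)\ge\mu/4$ by (3), and the fraction has mean at least $\eta p_1+(1-\eta)\mu/4$.

Without a clique, the features are independent of the noisy labels, whichever value of $K_1$ was used. The mean is then $\eta p_1+(1-\eta)q\le\eta p_1+(1-\eta)\mu/8$.

In each case the mean is at least $\mu/32$ from the threshold. By Hoeffding's inequality, the fraction falls on the wrong side with probability $\exp(-\Omega(\ln^2N))=o(1/K)$.

Finally, run this procedure for every integer $K_1\in[K/3,2K/3]$, and report a clique if any run accepts. The resulting test takes polynomial time, and its error probabilities sum to at most $0.1+o(1)$. This contradicts the conjecture. ∎
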